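# A SHARP WEIGHTED KKM THEOREM FOR VARIATIONAL RELATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of Balaj's existence theorems for variational relation problems assumes both a KKM condition that is uniform in the parameter and the KKM property of the graph mapping of the parameter mapping $P$. We ask how far the first hypothesis can replace the second. Let $P$ be upper semicontinuous with nonempty compact values, and let the relation be closed in the state and the parameter. We call the relation $\theta$-KKM if its KKM condition is met with probability at least $\theta$ by a random index whose distribution does not depend on the parameter. If such a relation is given and the values of $P$ are acyclic in degrees at most $d$, then among any $N$ constraints at least $\min\{N,\lceil\theta N\rceil+d+1\}$ hold simultaneously. This number is best possible for all $N$, $\theta$ and $d$. Under Balaj's coercivity condition, the hypothesis on the graph mapping is superfluous for $\theta=1$, and is necessary and sufficient for the solvability of all $\theta$-KKM problems when $\theta\le 1/2$. We find its exact substitute for the remaining values of $\theta$.

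*2020 Mathematics Subject Classification:* 49J53, 54H25, 55M20.

*Key words and phrases:* Variational relation problem, KKM theorem, KKM property, Acyclic mapping.

## 1. Introduction

A variational relation, in the sense of Luc [1], is a relation $R(x,y,z)$ between a state $x\in X$, a test point $y\in Y$ and a parameter $z\in Z$. Suppose that $X$ is a convex set in a topological vector space and that $P:X\multimap Z$ is a set-valued mapping. We consider one of the three problems studied by Balaj in [2], with every test point admissible:

**(VRP 2)** Find $\bar x\in X$ and $\bar z\in P(\bar x)$ such that $R(\bar x,y,\bar z)$ holds for all $y\in Y$.

Let $X=Y$, let $P$ be upper semicontinuous with nonempty compact values, and let $R$ be closed in $(x,z)$. Theorem 4.3 of [2] solves (VRP 2) under a coercivity condition and two further hypotheses.

**(H1)** The mapping $H(x)=\{x\}\times P(x)$ has the KKM property.

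**(H2)** Whenever $x\in\operatorname{co}\{y_i:i\in I\}$, with $I$ finite, there is $i\in I$ such that $R(x,y_i,z)$ holds for all $z\in P(x)$.

Hypothesis (H1) holds when the values of $P$ are acyclic. In (H2) the index is chosen before the parameter, although the proof in [2] would allow it to be chosen afterwards. This suggests a question. *How much of the topological hypothesis on $P$ can be exchanged for uniformity in the choice of the index?*

To measure uniformity, we choose the index at random before $z$ is known, and require $R(x,y_i,z)$ to hold with probability at least $\theta$ for every $z\in P(x)$. Here are some typical cases.

(a) Hypothesis (H2) is the case $\theta=1$.

(b) If the index may depend on $z$ and there are $N$ test points, one can take $\theta=1/N$.

(c) If one can name in advance $k$ indices, at least one of which will work, one can take $\theta=1/k$.

(d) A budget inequality $\langle x,z\rangle\le1$, with $x$ a probability vector and $z\ge0$, gives $\theta=1-1/t$ for the constraints $z_i\le t$, where $t>1$.

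Suppose that the values of $P$ are acyclic in degrees at most $d$. Our main result is that, among any $N$ constraints,
$$\min\{N,\ \lceil\theta N\rceil+d+1\}$$
can be satisfied simultaneously, and that no larger number can be guaranteed.

The two extreme cases of this bound follow from known methods. When nothing is assumed about the shape of the values ($d=-1$), the bound $\lceil\theta N\rceil$ comes from the balancedness argument behind the KKMS theorem of Shapley [3] and Komiya [4]; see [5] for a similar use of that theorem. When nothing is assumed about uniformity ($\theta=1/N$), the bound $\min\{N,d+2\}$ is essentially the KKM theorem for acyclic mappings [6, 7], which rests on the work of Eilenberg and Montgomery [8] and Begle [9].

Used separately, these arguments give the larger of the two numbers. We show that the two contributions add. For example, if $N=100$, $\theta=1/2$ and $d=49$, the two arguments give 50 and 51 constraints, whereas all 100 can be satisfied. The colorful, sparse and matroidal KKM theorems surveyed in [10] and extended in [11] concern coverings of a polytope and involve no parameter mapping. We know of no earlier result that combines the two effects.

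Section 2 contains the notation and a topological lemma. In Section 3 we prove the intersection theorem and its sharpness, and apply it to variational relations and to the Gale–Nikaidô–Debreu lemma. In Section 4 we determine, for each $\theta$, what must be assumed in place of (H1).

## 2. Preliminaries

All topological spaces are Hausdorff. We write $[N]=\{1,\dots,N\}$ and
$$\Delta=\Big\{\lambda\in\mathbf R^N:\lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
The relative boundary of $\Delta$ is $\partial\Delta$, and $\operatorname{supp}\lambda=\{i:\lambda_i>0\}$. For $I\subseteq[N]$ we put $\lambda(I)=\sum_{i\in I}\lambda_i$.

We use two standard facts (see [12]). An upper semicontinuous mapping with compact values, defined on a compact space, has compact graph. A mapping with closed graph into a compact space is upper semicontinuous.

Cohomology means Čech cohomology with coefficients in a fixed field $\Bbbk$.

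**Definition 2.1.** Let $d\ge-1$ be an integer. A compact space is *$d$-acyclic* if it is nonempty and its reduced cohomology vanishes in degrees $0,\dots,d$.

Thus $(-1)$-acyclic means nonempty, and $0$-acyclic means nonempty and connected.

The following lemma is a variant of the Vietoris–Begle theorem [9]. Its proof uses the Leray spectral sequence, for which we refer to [13, Chapter IV].

**Lemma 2.1.** *Let $N\ge2$, let $\Gamma$ be a compact space, and let $p:\Gamma\to\Delta$ be continuous with $d$-acyclic fibers. Let $\psi$ be a continuous function from $\Gamma$ into a compact contractible polyhedron $C$ of dimension at most $d+1$. Put*
$$\Omega=\{(p(\gamma),\psi(\gamma)):\gamma\in\Gamma\}\subseteq\Delta\times C,$$
*let $q:\Omega\to\Delta$ be the projection, and let $\Omega_0=q^{-1}(\partial\Delta)$. Then there is no continuous $r:\Omega\to\partial\Delta$ whose restriction to $\Omega_0$ is homotopic to $q:\Omega_0\to\partial\Delta$.*

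*Proof.* Let $n=N-1$, and choose $\alpha\in H^{n-1}(\partial\Delta)$ such that $\xi=\delta\alpha\in H^n(\Delta,\partial\Delta)$ is nonzero. If $r$ exists, then in $H^n(\Omega,\Omega_0)$ we have
$$q^*\xi=\delta\big((r^*\alpha)|_{\Omega_0}\big)=0.$$
So it suffices to prove that $q^*\xi\ne0$. If $d=-1$, then $C$ is a point and $q$ is a homeomorphism. Assume from now on that $d\ge0$.

Each fiber of $q$ is homeomorphic to a closed subset $F$ of $C$. For $j>d$, the outer terms of the exact sequence
$$H^j(C)\to H^j(F)\to H^{j+1}(C,F)$$
vanish, because $C$ is contractible and $\dim C\le d+1$. Hence the fibers of $q$ have no cohomology in degrees greater than $d$.

Let $U=\Delta\setminus\partial\Delta$. For $f\in\{p,q\}$ consider the Leray spectral sequence
$$E_2^{i,j}(f)=H^i_c\big(U;\mathcal H^j(f)\big)\ \Longrightarrow\ H_c^{i+j}\big(f^{-1}(U)\big).$$
Since $f$ is proper, the stalk of $\mathcal H^j(f)$ at $\lambda$ is $H^j(f^{-1}(\lambda))$. The function $(p,\psi):\Gamma\to\Omega$ induces a morphism $E(q)\to E(p)$. Through $\Bbbk\to\mathcal H^0(f)$, the class $\xi\in H^n_c(U)$ determines an element $\xi_f\in E_2^{n,0}(f)$, and $\xi_q$ is sent to $\xi_p$.

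The differential arriving at $E_s^{n,0}$ starts in row $s-1$. We have $\mathcal H^0(p)=\Bbbk$ and $\mathcal H^j(p)=0$ for $1\le j\le d$, so $\xi_p$ is nonzero in $E_{d+2}^{n,0}(p)$. Consequently $\xi_q$ is nonzero in $E_{d+2}^{n,0}(q)$. All later differentials arriving there start in rows above $d$, which vanish for $q$. Thus $\xi_q$ is nonzero in $E_\infty^{n,0}(q)$, which means that $q^*\xi\ne0$. ■

## 3. Simultaneous Solvability of Finitely Many Constraints

We first prove an intersection theorem, from which the results on variational relations will be derived.

**Theorem 3.1.** *Let $\Gamma$ be a compact space, $G_1,\dots,G_N$ closed subsets of $\Gamma$, and $p:\Gamma\to\Delta$ a continuous function. Put $J(\gamma)=\{i:\gamma\in G_i\}$. Let $0<\theta\le1$ and $d\ge-1$, and assume that:*

(i) *every fiber of $p$ is $d$-acyclic;*

(ii) *for each $\lambda\in\Delta$ there is $\mu\in\Delta$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$ such that $\mu(J(\gamma))\ge\theta$ for all $\gamma\in p^{-1}(\lambda)$.*

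*Then, for each $w\in\Delta$ with positive coordinates, there is $\gamma\in\Gamma$ such that either $J(\gamma)=[N]$, or $J(\gamma)$ contains a set $I$ with*
$$w(I)\ge\theta\qquad\text{and}\qquad|J(\gamma)\setminus I|\ge d+1.$$
*In particular, some point of $\Gamma$ belongs to at least $\min\{N,\lceil\theta N\rceil+d+1\}$ of the sets $G_i$.*

*Proof.* The last assertion follows by taking $w=(1/N,\dots,1/N)$. The case $N=1$ is immediate, so let $N\ge2$.

Call $L\subseteq[N]$ *large* if $L=[N]$, or if $L$ contains a set $I$ with $w(I)\ge\theta$ and $|L\setminus I|\ge d+1$. Supersets of large sets are large. Suppose that the conclusion fails. Then $\bigcap_{i\in L}G_i=\emptyset$ for every large $L$.

*Step 1: enlarging the sets.* Each $G_i$ is the intersection of its closed neighborhoods. By compactness, there are open sets $U_i\supseteq G_i$ such that $\bigcap_{i\in L}U_i=\emptyset$ for every large $L$. Choose continuous functions $u_i:\Gamma\to[0,1]$ that equal $1$ on a neighborhood of $G_i$ and vanish outside $U_i$. Put $u=(u_1,\dots,u_N)$ and
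$$E(\gamma)=\{i:u_i(\gamma)=1\},\qquad S(\gamma)=\{i:u_i(\gamma)>0\}.$$
Then
$$S(\gamma)\text{ is not large, for any }\gamma\in\Gamma.\tag{1}$$

*Step 2: choosing the weights continuously.* Fix $\lambda\in\Delta$ and let $\mu^\lambda$ be given by (ii). Every $\gamma\in p^{-1}(\lambda)$ has a neighborhood on which $E(\cdot)\supseteq J(\gamma)$. Hence $\mu^\lambda(E(\cdot))\ge\theta$ on an open set $W\supseteq p^{-1}(\lambda)$. The set
$$O_\lambda=\{\lambda'\in\Delta:\operatorname{supp}\lambda'\supseteq\operatorname{supp}\lambda\}\setminus p(\Gamma\setminus W)$$
is an open neighborhood of $\lambda$. Combine the vectors $\mu^\lambda$ by a partition of unity subordinate to a finite subcover of $\{O_\lambda\}$. This gives a continuous $g:\Delta\to\Delta$ such that, writing $g_\gamma=g(p(\gamma))$,
$$\operatorname{supp}g(\lambda)\subseteq\operatorname{supp}\lambda,\qquad g_\gamma(E(\gamma))\ge\theta\qquad(\lambda\in\Delta,\ \gamma\in\Gamma).\tag{2}$$

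Let $D\subseteq\mathbf R^N$ be the line of vectors with all coordinates equal. By (2), some coordinate of $u(\gamma)$ equals $1$. By (1), some coordinate equals $0$. Therefore
$$u(\gamma)\notin D\quad\text{for all }\gamma\in\Gamma.\tag{3}$$

Define $a:\Delta\to\mathbf R^N$ by $a_i(\lambda)=g_i(\lambda)/w_i$. We claim that $a$ restricts to a homotopy equivalence $\partial\Delta\to\mathbf R^N\setminus D$. Let $b_i(\lambda)=\lambda_i/w_i$. For $\lambda\in\partial\Delta$, every vector on the segment from $a(\lambda)$ to $b(\lambda)$ has a zero coordinate and a positive coordinate, by (2). So $a$ and $b$ are homotopic as functions $\partial\Delta\to\mathbf R^N\setminus D$. Moreover, $b$ induces an affine isomorphism from the affine hull of $\Delta$ onto $\mathbf R^N/D$, which sends the interior point $w$ to $0$. This proves the claim.

*Step 3: separating two closed sets.* Put
$$A=\{\gamma:(1-t)\,a(p(\gamma))+t\,u(\gamma)\in D\text{ for some }t\in[0,1]\},$$
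$$B=\{\gamma:\text{some }I\subseteq E(\gamma)\text{ satisfies }g_\gamma(I)\ge\theta>w(I)\}.$$
The set $A$ is closed because $[0,1]$ is compact. The set $B$ is a finite union of closed sets, one for each $I$ with $w(I)<\theta$. We show that
$$A\cap\big(B\cup p^{-1}(\partial\Delta)\big)=\emptyset.\tag{4}$$

Let $\gamma\in A$ and $\lambda=p(\gamma)$. By (3), the corresponding $t$ is less than $1$. Thus $a(\lambda)$ is a vector of $D$ minus a nonnegative multiple of $u(\gamma)$, and so
$$a_i(\lambda)=\min_j a_j(\lambda)\quad\text{for all }i\in E(\gamma).$$
Since $\sum_jw_ja_j(\lambda)=1$, this minimum is at most $1$. Hence $g_i(\lambda)\le w_i$ for all $i\in E(\gamma)$, which shows that $\gamma\notin B$. If $\lambda$ were in $\partial\Delta$, the minimum would be $0$. We would then have $g_\gamma(E(\gamma))=0$, contrary to (2). This proves (4).

Now let $\gamma\notin B$. By (2) and the definition of $B$, we have $w(E(\gamma))\ge\theta$. By (1), it follows that $|S(\gamma)\setminus E(\gamma)|\le d$. In other words, at most $d$ coordinates of $u(\gamma)$ lie in $(0,1)$. Writing $\Lambda$ for the $d$-skeleton of the cube $[0,1]^N$, which is empty if $d=-1$, we obtain
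$$u(\Gamma\setminus B)\subseteq\Lambda.\tag{5}$$

*Step 4: applying Lemma 2.1.* By (4), there is a continuous $\chi:\Gamma\to[0,1]$ equal to $1$ on $A$ and to $0$ on $B\cup p^{-1}(\partial\Delta)$. The cone
$$C=\{(0,0)\}\cup\{(t,tv):t\in[0,1],\ v\in\Lambda\}\subseteq\mathbf R\times\mathbf R^N$$
is a compact contractible polyhedron of dimension at most $d+1$. By (5), the function $\psi=(\chi,\chi u)$ sends $\Gamma$ into $C$.

Let $\Omega$, $\Omega_0$ and $q$ be as in Lemma 2.1, and define $h:\Omega\to\mathbf R^N$ by
$$h(\lambda,t,v)=(1-t)\,a(\lambda)+v.$$
At the point $(p(\gamma),\psi(\gamma))$, the value of $h$ is $(1-\chi(\gamma))\,a(p(\gamma))+\chi(\gamma)\,u(\gamma)$. If this vector were in $D$, we would have $\gamma\in A$, hence $\chi(\gamma)=1$, hence $u(\gamma)\in D$. This contradicts (3), so $h$ takes its values in $\mathbf R^N\setminus D$.

On $\Omega_0$ we have $h=a\circ q$. Composing $h$ with a homotopy inverse of $a|_{\partial\Delta}$, we obtain a function $r$ of the kind excluded by Lemma 2.1. ■

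The bound in Theorem 3.1 cannot be improved for any choice of $N$, $\theta$ and $d$.

**Example 1.** Put $m=\lceil\theta N\rceil$. We may assume that $m+d+1<N$, since otherwise the bound equals $N$. Consider the polytope
$$Q=\Big\{z\in[0,1]^N:\sum_i z_i=m\Big\},$$
and let $Z$ be its $(d+1)$-skeleton. For $\lambda\in\Delta$, let $F(\lambda)$ be the face of $Q$ on which $\langle\lambda,\cdot\rangle$ is maximal, and put $P(\lambda)=F(\lambda)\cap Z$.

The mapping $P$ has closed graph, so it is upper semicontinuous. Each value is the $(d+1)$-skeleton of a polytope, so it is $d$-connected and hence $d$-acyclic. Let $\Gamma$ be the graph of $P$, let $p$ be its projection onto $\Delta$, and let
$$G_i=\{(\lambda,z)\in\Gamma:z_i\ge1/N\}.$$

Condition (ii) holds with $\mu=\lambda$. Indeed, let $z\in P(\lambda)$ and let $c$ be the $m$-th largest coordinate of $\lambda$. Then $z_i=1$ when $\lambda_i>c$, and $z_i=0$ when $\lambda_i<c$. Also, at least $m$ coordinates of $z$ are at least $1/N$, since otherwise $\sum_i z_i<m$. So $\lambda(J(\lambda,z))$ is at least the sum of the $m$ largest coordinates of $\lambda$, which is at least $m/N\ge\theta$.

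A point of $Q$ with $f\ge1$ coordinates in $(0,1)$ lies in the relative interior of a face of dimension $f-1$, and at most $m-1$ of its coordinates equal $1$. Therefore every point of $Z$ has at most $m+d+1$ positive coordinates. No point of $\Gamma$ lies in more than $m+d+1$ of the sets $G_i$.

**Corollary 3.1.** *In Theorem 3.1, replace (ii) by the assumption that each fiber $p^{-1}(\lambda)$ is covered by at most $k$ of the sets $G_i$ with $i\in\operatorname{supp}\lambda$. Then some point belongs to at least $\min\{N,\lceil N/k\rceil+d+1\}$ of the sets. This number is best possible.*

*Proof.* The uniform distribution on the covering indices satisfies (ii) with $\theta=1/k$.

For sharpness, split $[N]$ into $m=\lceil N/k\rceil$ nonempty blocks of size at most $k$. Repeat Example 1 with $Q$ the polytope of nonnegative vectors whose coordinates sum to $1$ on each block. A point of its $(d+1)$-skeleton again has at most $m+d+1$ positive coordinates. If a block $I$ meets $\operatorname{supp}\lambda$, then the coordinates of any $z\in P(\lambda)$ sum to $1$ on $I\cap\operatorname{supp}\lambda$. So the sets $G_i$ with $i\in I\cap\operatorname{supp}\lambda$ cover the fiber. ■

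The next consequence is a Gale–Nikaidô–Debreu lemma for values that are only partly acyclic. For $d=N-2$ it gives the classical conclusion that $z_i\le1$ for all $i$; see Nikaidô [14] for the homological approach to that result.

**Corollary 3.2.** *Let $d\ge-1$ and $d+2\le j\le N$. Let $P:\Delta\multimap[0,\infty)^N$ be upper semicontinuous with compact $d$-acyclic values, and suppose that $\langle\lambda,z\rangle\le1$ whenever $z\in P(\lambda)$. Then there are $\lambda\in\Delta$ and $z\in P(\lambda)$ such that at least $j$ coordinates of $z$ do not exceed*
$$t_0=\frac{N}{N-j+d+2}.$$
*In particular, one can achieve $\max_i z_i\le N/(d+2)$. The constant $t_0$ is best possible.*

*Proof.* Let $t>t_0$ and $\theta=1-1/t$. In the graph of $P$, put $G_i=\{(\lambda,z):z_i\le t\}$. For $z\in P(\lambda)$ we have $\lambda(\{i:z_i>t\})\le1/t$, so condition (ii) of Theorem 3.1 holds with $\mu=\lambda$. Since $\theta N>j-d-2$, we have $\lceil\theta N\rceil+d+1\ge j$. Apply Theorem 3.1, let $t$ decrease to $t_0$, and use the compactness of the graph.

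If $j=d+2$, the constant mapping with value $(1,\dots,1)$ shows sharpness. Otherwise take the mapping of Example 1 with $m=j-d-2$, and replace each $z$ by the vector $z'$ with coordinates $t_0(1-z_i)$. Then $\langle\lambda,z'\rangle\le t_0(1-m/N)=1$. At most $m+d+1=j-1$ coordinates of $z'$ are less than $t_0$. ■

For the rest of the paper, $X$ is a nonempty convex set in a topological vector space, $Y$ is a nonempty set, $Z$ is a topological space, and $P:X\multimap Z$ is upper semicontinuous with nonempty compact values. We say that $R$ is *closed in $(x,z)$* if the set $\{(x,z):R(x,y,z)\text{ holds}\}$ is closed for each $y\in Y$.

**Definition 3.1.** Let $0<\theta\le1$. The relation $R$ is *generalized $\theta$-KKM w.r.t. $P$* if for any distinct $y_1,\dots,y_N\in Y$ there are $x_1,\dots,x_N\in X$ with the following property. For each nonempty $I\subseteq[N]$ and each $x\in\operatorname{co}\{x_i:i\in I\}$, there is $\mu\in\Delta$ with $\operatorname{supp}\mu\subseteq I$ such that
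$$\mu\big(\{i:R(x,y_i,z)\text{ holds}\}\big)\ge\theta\quad\text{for all }z\in P(x).$$
The relation is *$\theta$-KKM w.r.t. $P$* if $X=Y$ and one can always take $x_i=y_i$.

When $\theta=1$, every index in $\operatorname{supp}\mu$ works for all $z\in P(x)$. So this case is exactly the (generalized) KKM condition w.r.t. $(\alpha_1,P)$ of [2, Definition 3.1].

**Theorem 3.2.** *Assume that:*

(i) *the values of $P$ are $d$-acyclic;*

(ii) *$R$ is closed in $(x,z)$;*

(iii) *$R$ is generalized $\theta$-KKM w.r.t. $P$.*

*Let $y_1,\dots,y_N\in Y$ be distinct, with corresponding points $x_1,\dots,x_N$. Then there are $\bar x\in\operatorname{co}\{x_1,\dots,x_N\}$ and $\bar z\in P(\bar x)$ such that $R(\bar x,y_i,\bar z)$ holds for at least $\min\{N,\lceil\theta N\rceil+d+1\}$ indices $i$. In particular, (VRP 2) has a solution if $Y$ has $N$ elements and*
$$(1-\theta)N<d+2.\tag{6}$$

*Proof.* Let $\varphi(\lambda)=\sum_i\lambda_ix_i$, and put
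$$\Gamma=\{(\lambda,z)\in\Delta\times Z:z\in P(\varphi(\lambda))\},\qquad G_i=\{(\lambda,z)\in\Gamma:R(\varphi(\lambda),y_i,z)\text{ holds}\}.$$
Then $\Gamma$ is compact, the sets $G_i$ are closed, and the projection onto $\Delta$ has $d$-acyclic fibers. Definition 3.1 with $I=\operatorname{supp}\lambda$ gives condition (ii) of Theorem 3.1, and that theorem gives the first assertion. Finally, (6) is equivalent to $\lceil\theta N\rceil+d+1\ge N$. ■

**Remark 3.1.** Both the bound and condition (6) are sharp. Take $X=Y=\Delta$ and the mapping $P$ of Example 1. Let $R(x,y,z)$ fail exactly when $y$ is a vertex $e_i$ and $z_i<1/N$.

This relation is closed in $(x,z)$ and $\theta$-KKM. Indeed, if some $y_i$ with $i\in I$ is not a vertex, we concentrate $\mu$ on it, and otherwise we use the barycentric coordinates of $x$. At most $\lceil\theta N\rceil+d+1$ of the $N$ vertex constraints hold simultaneously. This remains true when $Y$ is reduced to the set of vertices.

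## 4. Existence of Solutions to Problem (VRP 2)

In this section $X=Y$ and $H(x)=\{x\}\times P(x)$. The coercivity condition of [2, Theorem 4.3] is the following.

**(C)** There are a nonempty compact set $K_0\subseteq X$ and a nonempty compact convex set $K_1\subseteq X$ such that, for all $x\in X\setminus K_0$ and $z\in P(x)$, the relation $R(x,y,z)$ fails for some $y\in K_1$.

The next lemma isolates the compactness argument of [2].

**Lemma 4.1.** *Let $R$ be closed in $(x,z)$ and satisfy (C). Suppose that for each nonempty finite $F\subseteq X$ there is $(x,z)\in H(\operatorname{co}F)$ such that $R(x,y,z)$ holds for all $y\in F$. Then (VRP 2) has a solution.*

*Proof.* Let $F\subseteq X$ be finite. The set $K=\operatorname{co}(K_1\cup F)$ is compact, and hence so is $H(K)$. By hypothesis and compactness, some $(x,z)\in H(K)$ satisfies $R(x,y,z)$ for all $y\in K$. By (C), $x\in K_0$.

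Thus the closed sets $\{(x,z)\in H(K_0):R(x,y,z)\text{ holds}\}$, for $y\in X$, have the finite intersection property. Since $H(K_0)$ is compact, they have a common point. ■

We can now remove (H1) from [2, Theorem 4.3].

**Theorem 4.1.** *If $R$ is closed in $(x,z)$ and satisfies (H2) and (C), then (VRP 2) has a solution.*

*Proof.* Apply Theorem 3.2 with $\theta=1$ and $d=-1$, and then Lemma 4.1. ■

**Remark 4.1.** This extreme case does not need Lemma 2.1. After Step 1 of the proof of Theorem 3.1, one can apply the open version of the KKM theorem [15] to the sets $\{\lambda:p^{-1}(\lambda)\subseteq U_i\}$. By Remark 3.1, Theorem 4.1 fails if (H2) is weakened to the $\theta$-KKM condition for any fixed $\theta<1$. It fails even if the values of $P$ are also required to be $d$-connected for a fixed $d$.

To treat $\theta<1$, recall from [7] that $H$ has the *KKM property* if the following holds. Whenever $G:X\multimap X\times Z$ satisfies $H(\operatorname{co}F)\subseteq\bigcup_{y\in F}G(y)$ for all finite $F\subseteq X$, the closures of the sets $G(y)$ have the finite intersection property.

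**Definition 4.1.** Let $c\ge1$ be an integer. The mapping $P$ has *property $(F_c)$* if, for each polytope $K\subseteq X$ and each continuous $g:H(K)\to K$, there are $x\in K$ and $z_1,\dots,z_c\in P(x)$, not necessarily distinct, such that
$$x\in\operatorname{co}\{g(x,z_1),\dots,g(x,z_c)\}.$$

Property $(F_1)$ says that $H$ is better admissible in the sense of Park [16]. Its equivalence with the KKM property is of a known type, and we include the short argument.

**Theorem 4.2.** *Let $0<\theta<1$, and let $c$ be the largest integer with $c(1-\theta)<1$. The following statements are equivalent:*

(a) *(VRP 2) has a solution for every relation that is closed in $(x,z)$, is $\theta$-KKM w.r.t. $P$ and satisfies (C);*

(b) *$P$ has property $(F_c)$.*

*If $\theta\le1/2$, they are also equivalent to (H1).*

*Proof.* (b)$\Rightarrow$(a). We verify the hypothesis of Lemma 4.1. Let $K=\operatorname{co}\{y_1,\dots,y_N\}$, and suppose that at each point of $H(K)$ some relation $R(x,y_i,z)$ fails. Choose a partition of unity $\beta_1,\dots,\beta_N$ on $H(K)$ such that $R(x,y_i,z)$ fails wherever $\beta_i(x,z)>0$.

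Apply $(F_c)$ to $g=\sum_i\beta_iy_i$, obtaining $x,z_1,\dots,z_c$. Put $I_l=\{i:\beta_i(x,z_l)>0\}$ and $I=I_1\cup\dots\cup I_c$. Then $x\in\operatorname{co}\{y_i:i\in I\}$. The vector $\mu$ of Definition 3.1 satisfies $\mu(I_l)\le1-\theta$ for each $l$. Hence
$$1=\mu(I)\le c(1-\theta)<1,$$
a contradiction.

(a)$\Rightarrow$(b). Suppose that $(F_c)$ fails for $K$ and $g$. Fix a Euclidean norm on the linear span of $K$. By compactness, there is $\varepsilon>0$ such that
$$\operatorname{dist}\big(x,\operatorname{co}\{g(x,z_1),\dots,g(x,z_c)\}\big)\ge3\varepsilon\tag{7}$$
for all $x\in K$ and $z_1,\dots,z_c\in P(x)$.

For $y\notin K$, let $R(x,y,z)$ always hold. For $y\in K$, let it hold if and only if
$$(x,z)\in H(K)\quad\text{and}\quad\|y-g(x,z)\|\ge\varepsilon.$$
This relation is closed in $(x,z)$ and satisfies (C) with $K_0=K_1=K$. Problem (VRP 2) has no solution: a solution would lie in $H(K)$, where the test point $y=g(x,z)$ fails.

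It remains to show that $R$ is $\theta$-KKM. Let $x\in\operatorname{co}\{y_i:i\in I\}$. If some $i\in I$ satisfies $R(x,y_i,z)$ for all $z\in P(x)$, we concentrate $\mu$ on that index. Otherwise $x$ and all the $y_i$ with $i\in I$ lie in $K$, and there are $z_i\in P(x)$ with $\|y_i-g(x,z_i)\|<\varepsilon$.

Choose a maximal set $I_0\subseteq I$ such that the points $y_j$, $j\in I_0$, are at mutual distances at least $2\varepsilon$. Every $y_i$ with $i\in I$ is then at distance less than $3\varepsilon$ from some $g(x,z_j)$ with $j\in I_0$. So $x$ is at distance less than $3\varepsilon$ from the convex hull of these points, and (7) gives $|I_0|\ge c+1$.

For any $z\in P(x)$, the relation $R(x,y_j,z)$ fails for at most one $j\in I_0$. The uniform distribution on $I_0$ therefore succeeds with probability at least $1-1/(c+1)$. This is at least $\theta$, by the maximality of $c$.

Finally, let $\theta\le1/2$, so that $c=1$. Assume $(F_1)$, let $G$ be as in the definition of the KKM property, and suppose that $\bigcap_{i=1}^N\overline{G(y_i)}=\emptyset$. Put $K=\operatorname{co}\{y_1,\dots,y_N\}$ and choose a partition of unity $\{\beta_i\}$ on $H(K)$ with $\beta_i=0$ on $\overline{G(y_i)}\cap H(K)$. There is $(x,z)\in H(K)$ with $x=\sum_i\beta_i(x,z)y_i$. This point belongs to some $G(y_i)$ with $\beta_i(x,z)>0$, a contradiction.

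Conversely, assume (H1), and let $K$ and $g$ be as in Definition 4.1. Put
$$G(y)=\{(x,z)\in H(K):\langle g(x,z)-x,\ y-x\rangle\le0\}\quad\text{for }y\in K,$$
and $G(y)=X\times Z$ for $y\notin K$. Then $H(\operatorname{co}F)\subseteq\bigcup_{y\in F}G(y)$ for every finite $F\subseteq X$. So the compact sets $G(y)$, $y\in K$, have a common point $(x,z)$. Taking $y=g(x,z)$ gives $g(x,z)=x$. ■

**Example 2.** Let $X=[0,1]$ and $Z=\{0,1\}$, and put
$$P(x)=\begin{cases}\{1\}&\text{if }x<1/2,\\ \{0,1\}&\text{if }x=1/2,\\ \{0\}&\text{if }x>1/2.\end{cases}$$
The function $g(x,z)=z$ shows that $(F_1)$ fails. So (H1) fails, and [2, Theorem 4.3] applies to no relation with this parameter mapping.

Let $R(x,y,0)$ hold iff $y\ge x$, and let $R(x,y,1)$ hold iff $y\le x$ or $x\ge1/2$. This relation is closed in $(x,z)$, and (C) holds because $X$ is compact. To verify (H2), choose the smallest $y_i$ when $x<1/2$, and the largest when $x\ge1/2$. Theorem 4.1 applies, and the unique solution is $(\bar x,\bar z)=(1/2,1)$.

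No point $x$ satisfies $R(x,y,z)$ for all $y\in X$ and all $z\in P(x)$. Thus Theorem 4.1 cannot be obtained by first solving problem (VRP 1$_a$) of [2], which asks for such a point.

**Remark 4.2.** If $\dim X=n$, every $P$ has property $(F_{n+1})$. To see this, apply Kakutani's theorem to $x\mapsto\operatorname{co}g(H(x))$ and then use Carathéodory's theorem. Hence Theorem 4.1 extends to $\theta$-KKM relations whenever $\theta>n/(n+1)$. Remark 3.1, with $N=n+1$ and $d=-1$, shows that this threshold is exact on the $n$-simplex. Taking $n=1$ and the mapping of Example 2, we also see that the equivalence with (H1) in Theorem 4.2 fails for every $\theta>1/2$.
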